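\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vb}{\vspace{3mm}}
\newcommand{\DROU}{\mbox{\sc drou}}
\newcommand{\OU}{\mbox{\sc ou}}
\newcommand{\FBM}{\mbox{\sc fbm}}
\newcommand{\DD}{{\rm d}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Small-loss asymptotics for reflected\\ fractional Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider a one-dimensional process with drift $\alpha-\gamma z$, where $\gamma\ge0$, that is driven by fractional Brownian motion with Hurst index $H$, starts at $0$, and is reflected at $0$ and $d>0$. We find the exact logarithmic asymptotics of the probability that the loss $U_t$ at the upper boundary stays below a given level $u_t=o(t)$. For $u_t=0$ this is the tail of the time to the first overflow, and there are four regimes. If $H>\frac12$, then $-\log\pp(U_t=0)$ is equivalent to an explicit multiple of $t^{2-2H}(\log t)^{1/H}$, whatever the drift. If $H<\frac12$ and $\gamma>0$, it is equivalent to a multiple of $t$, of $t^{2/(1+2H)}$ or of $t^{2-2H}$, according as $\alpha/\gamma$ is below, at or above $d$. Of these three constants the last is explicit, and the other two are given by limits and a variational formula. We also determine the scaling limit in the critical window around $\alpha/\gamma=d$. As a by-product we obtain the logarithmic asymptotics of the persistence probability of the stationary fractional Ornstein-Uhlenbeck process with $H<\frac12$.
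\end{abstract}

\section{Introduction}
A queue with a finite buffer loses work when the buffer is full. A basic continuous model for such a queue is the doubly reflected Ornstein-Uhlenbeck ($\DROU$) process
\begin{equation}\label{SDE}
\DD Z_t=(\alpha-\gamma Z_t)\,\DD t+\DD B_t+\DD L_t-\DD U_t,\qquad Z_0=0,
\end{equation}
with $\alpha\in\rr$ and $\gamma\ge0$. The idleness process $L$ and the loss process $U$ keep $Z$ in $[0,d]$. They are continuous and nondecreasing, start at $0$, and increase only when $Z=0$ and $Z=d$, respectively. We take unit volatility; a volatility $\sigma$ is accommodated by dividing $\alpha$, $d$ and the loss by $\sigma$. We write
\[\beta:=\alpha-\gamma d\]
for the drift at a full buffer.

For Brownian $B$, Huang, Mandjes and Spreij \cite{HMS} proved a central limit theorem for $U_t$ and raised the question of its large deviations. They assumed $\beta<0$, and pointed out that the upper boundary plays a different role when $\beta>0$. Large deviations of the loss in Markovian models are treated in \cite{ZG,FKZ,GW,PZ}. There the probabilities decay exponentially in $t$, at a rate that is found from an eigenvalue problem.

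In this paper $B$ is a two-sided fractional Brownian motion ($\FBM$) with $\Var B_t=|t|^{2H}$, $0<H<1$. For $\gamma=0$, (\ref{SDE}) is the finite-buffer version of the storage model of Norros \cite{N}; for the queueing motivation of $\gamma>0$ see \cite{LS}. The literature on overflow in such models concentrates on large buffers, so that overflow is the rare event; see e.g.\ \cite{ZeG,AG}. We keep the buffer fixed, and ask how likely it is that the system runs for a long time with little or no loss. That is, we study
\begin{equation}\label{PROB}
\pp(U_t\le u_t),\qquad 0\le u_t=o(t),\quad t\to\infty.
\end{equation}
The eigenvalue method is not available, and the decay is in general not exponential. For $u_t=0$ our results read
\[
-\log\pp(U_t=0)\sim
\begin{cases}
\dfrac{1}{2\lambda_H}\Big(\dfrac{2H-1}{\kappa}\Big)^{1/H}\,t^{2-2H}(\log t)^{1/H}&\text{if }H>\frac12,\\[3mm]
\dfrac{\beta^2}{2\lambda_H}\,t^{2-2H}&\text{if }H<\frac12,\ \beta>0,\\[3mm]
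C_H\,(\gamma t)^{2/(1+2H)}&\text{if }H<\frac12,\ \beta=0,\ \gamma>0,\\[1mm]
\theta\,t&\text{in all other cases.}
\end{cases}
\]
Here
\begin{equation}\label{CONST}
\lambda_H:=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\qquad
\kappa:=\frac{d^{2-2H}}{2H^{2H}(1-H)^{2-2H}}.
\end{equation}
The constants $\theta$ and $C_H$ are positive and finite, and $C_H$ depends on $H$ only. To our knowledge, not even the orders of magnitude in the first three lines were known.

\vb

After some preliminaries in Section \ref{S2}, we treat $H>\frac12$ in Section \ref{S3}. Here the input avoids loss by acquiring a constant negative slope, which grows slowly with $t$. The result covers every $u_t=o(t)$ and every Lipschitz drift. It shows that allowing a loss of up to $t^{2-2H}$ does not change the logarithmic asymptotics, whereas allowing a larger power of $t$ does. The mechanism is entropic repulsion, and our upper bound adapts the conditioning argument of Bolthausen, Deuschel and Zeitouni \cite{BDZ} for the free field. For stationary Gaussian processes with long memory the same mechanism produces a factor $\log t$; see \cite{DM,FFMu}. The power $1/H$ in our result is caused by the reflection at $0$, which lets the buffer fill up in very short bursts.

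\vb

The second part of the paper concerns $H\le\frac12$. For $H<\frac12$, a sustained change of slope costs $t^{2-2H}\gg t$, so it matters whether the system needs one. The noncritical cases are settled in Section \ref{S4}, where for $\beta>0$ we also allow $u_t\sim ct$ with $c<\beta$.

The critical case, which is the hardest, is the subject of Section \ref{S5}. Keeping $Z$ below $d$ at an average distance $\eps$ costs about $t\eps^{-1/H}$ in local fluctuations. It also requires a slope $-\gamma\eps$ to offset the drift, which costs about $\eps^2t^{2-2H}$. The two costs balance at
\begin{equation}\label{EPS}
\eps_t:=t^{-H(1-2H)/(1+2H)},
\end{equation}
where both equal $t^{2/(1+2H)}$. We prove that they add up exactly, and obtain the limit throughout the window in which $\beta$ and $u_t/t$ are of order $\eps_t$. The local cost is a one-sided small deviation constant. The usual existence proofs for such constants \cite{LiS} need symmetric events. We replace symmetry by log-concavity, which allows us to average an optimal barrier over its translates. (Log-concavity is also a tool in the study of persistence exponents in \cite{FFM}.) Section \ref{S6} discusses consequences for processes without reflection.

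\section{Preliminaries on reflected fractional Ornstein-Uhlenbeck}\label{S2}
This section collects a pathwise comparison and two facts about shifts of $\FBM$. The Cameron-Martin formula, Anderson's inequality, Gaussian concentration, Schilder's theorem for Gaussian measures, and the log-concavity of these measures are used in their standard forms \cite{Bog}.

Equation (\ref{SDE}) is solved path by path. The reflection map on $[0,d]$ is Lipschitz \cite{KLRS}. Hence for every Lipschitz drift, starting point in $[0,d]$ and continuous input $w$ in place of $B$, there is a unique solution $(Z,L,U)$, and it depends continuously on $w$.

\begin{lemma}\label{PATH}
Let $K$ be continuous and nondecreasing with $K_0=0$.
\begin{itemize}
\item[(i)] $U_t$ is nondecreasing in the starting point, and $U_t(w)\le U_t(w+K)\le U_t(w)+K_t$.
\item[(ii)] In {\rm(\ref{SDE})} we have $U_t\le K_t$ if there is a continuous $z:[0,t]\to[0,d]$ for which $z_s-\int_0^s(\alpha-\gamma z_r)\DD r-B_s+K_s$ is nondecreasing.
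\item[(iii)] In particular $U_t\le K_t$ if, for some continuous $h$ and some $r\le d/2$, we have $|B+h|\le r$ on $[0,t]$ and $h_s+K_s-(\beta+2\gamma r)s$ is nondecreasing.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(Z',L',U')$ correspond to the input $w+K$ and a starting point $Z_0'\ge Z_0$. Then $D:=Z'-Z$ is continuous and of bounded variation. On $\{D<0\}$ we have $\DD L=\DD U'=0$, so $\DD D\ge0$ there. Thus $D\ge0$. The measure $\DD D$ does not charge $\{D=0\}$, a set that contains $\{Z=d\}$ and $\{Z'=0\}$. On the first of these sets we get $\DD U'=\DD U+\DD K$, and on the second $\DD L=\DD L'+\DD K$. So $U\le U'$ and $L'\le L$. If $Z_0'=Z_0$, then $U'-U=K+L'-L-\gamma\int D-D\le K$. This proves (i).

For (ii), the input $w:=z-z_0-\int(\alpha-\gamma z)$ causes no loss when started from $z_0$, and $B$ equals $w+K$ minus a nondecreasing function. Now apply (i). For (iii), take $z=d-r+B+h$.
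\end{proof}

For step functions $\phi,\psi$ on $[0,1]$, put $Q(\phi,\psi):=\Cov(\int\phi\,\DD B,\int\psi\,\DD B)$ and $Q(\phi):=Q(\phi,\phi)$. Let $\mathcal D$ be the completion of the step functions under $Q$, and let $\mathcal K\subset\mathcal D$ be the closure of the nonnegative ones. The Cameron-Martin space $\mathbb H$ of $B$ on $[0,1]$ consists of the functions
\[f_\phi(s):=Q(\phi,\one_{[0,s]}),\qquad \phi\in\mathcal D,\]
with $\|f_\phi\|^2=Q(\phi)$. Note that $\|f\|_\infty\le\|f\|$.

\begin{lemma}\label{CAP}
Let $e(s):=s$. There is $\phi_H\in\mathcal K$ with $f_{\phi_H}=e$ and $Q(\phi_H)=1/\lambda_H$. If $f\in\mathbb H$ and $f-e$ is nondecreasing, then $\|f\|^2\ge1/\lambda_H+\|f-e\|^2$.
\end{lemma}
\begin{proof}
By Norros, Valkeila and Virtamo \cite{NVV}, the two identities hold for a positive multiple $\phi_H$ of $(s(1-s))^{1/2-H}$. This function lies in $\mathcal K$. Indeed, for $H\ge\frac12$ it is in $L^2$ and $Q(\phi)\le C\|\phi\|_2^2$, while for $H<\frac12$ it is continuous and of bounded variation. For nonnegative step functions $\phi$ we have $\langle f-e,f_\phi\rangle=\int\phi\,\DD(f-e)\ge0$. Hence $\langle f-e,e\rangle\ge0$, which gives the inequality.
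\end{proof}

Given $f=f_\phi\in\mathbb H$ and $\eps>0$, put
\begin{equation}\label{SHIFT}
\hat h:=\eps t^{1-2H}\int_0^t\phi(s/t)\,\DD B_s,\qquad h_s:=\Cov(\hat h,B_s),\quad s\in\rr.
\end{equation}
By self-similarity, $h_s=t\eps f(s/t)$ on $[0,t]$, and $\Var\hat h=\eps^2t^{2-2H}\|f\|^2$.

\begin{lemma}\label{CM}
Let $\eps$ depend on $t$ in such a way that $v:=\eps^2t^{2-2H}\to\infty$. Let $S=S_t$ be sets of paths with $\log\pp(B\in S)\ge-(I+o(1))v$, where $I<\infty$. Suppose that $S=-S$, or that the paths in $S$ are bounded on $[0,t]$ by a constant independent of $t$. Then
\[\log\pp(B+h\in S)\ge-\big(I+\tfrac12\|f\|^2+o(1)\big)v.\]
\end{lemma}
\begin{proof}
We have $\pp(B+h\in S)=e^{-v\|f\|^2/2}\,\ee[e^{\hat h};B\in S]$. In the symmetric case $e^{\hat h}$ may be replaced by $\cosh\hat h\ge1$. In the bounded case, write $\phi=\phi_1+\phi_2$ with $\phi_1$ a step function and $Q(\phi_2)\le\eta^4$. On $\{B\in S\}$, the contribution of $\phi_1$ to $\hat h$ is $O(\eps t^{1-2H})=o(v)$. The contribution of $\phi_2$ is below $-\eta v$ with probability at most $e^{-v/(2\eta^2)}$, which is $o(\pp(B\in S))$ for small $\eta$. Let $\eta\downarrow0$.
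\end{proof}

\section{Small-loss asymptotics for long-range dependent input}\label{S3}
This section determines the decay of (\ref{PROB}) for $H>\frac12$. Here the drift $\alpha-\gamma z$ may be replaced by any Lipschitz function $b(z)$ on $[0,d]$. Define
\[
\ell_t:=\log\frac{t}{\max\{u_t,t^{2-2H}\}},\qquad a_t:=\Big(\frac{\ell_t}{\kappa}\Big)^{1/(2H)},\qquad v:=a_t^2\,t^{2-2H}.
\]
All three tend to infinity. The constant $\kappa$ enters, as in \cite{N}, through
\begin{equation}\label{KAPPA}
\kappa=\min_{\tau>0}\frac{(d+\tau)^2}{2\tau^{2H}},\qquad\text{with minimizer }\tau^\star:=\frac{Hd}{1-H}.
\end{equation}
We first show that a slope slightly steeper than $-a_t$ suffices to keep the loss small, and then that a slope $-a_t$ is needed on every macroscopic interval.

\begin{proposition}\label{LOW1}
$\liminf_{t\to\infty} v^{-1}\log\pp(U_t\le u_t)\ge-1/(2\lambda_H)$.
\end{proposition}
\begin{proof}
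Fix $\delta>0$ and let $a:=(1+\delta)a_t$. Consider the symmetric convex events
\[E_j:=\{|B_r-B_s|\le d+a(r-s)\text{ for all }r\in[j,j+1],\ s\le r\}.\]
By self-similarity and a union bound,
\[\pp(E_j^c)\le\lceil a\rceil\,\pp\Big(\sup_{r\in[0,1],\,s\le r}\frac{|B_r-B_s|}{d+r-s}>a^H\Big).\]
The Gaussian field on the right is a.s.\ bounded, and by (\ref{KAPPA}) its maximal variance is $1/(2\kappa)$. Gaussian concentration gives $\pp(E_j^c)\le e^{-(1+\eta)\ell_t}$ for some $\eta>0$ and all large $t$.

Let $n_j$ be the least $n$ such that $B$ oscillates by less than $d$ on each of $n$ equal subintervals of $[j,j+1]$. It has all moments, because the H\"older norms of $B$ of order below $H$ do. Define the symmetric set $S$ by
\[\{B\in S\}:=\Big\{d\sum_{0\le j<t}n_j\one_{E_j^c}\le u_t\Big\}.\]
By H\"older's inequality, the sum has mean $o(te^{-\ell_t})$. If $u_t\ge t^{2-2H}$, then $te^{-\ell_t}=u_t$, and so $\pp(B\in S)\ge\frac12$ for large $t$. If $u_t<t^{2-2H}$, we use the Gaussian correlation inequality \cite{Roy}, which says that closed symmetric convex events are positively correlated. It gives $\pp(B\in S)\ge\pp(E_0)^{\lceil t\rceil}\ge\exp(-t^{2-2H})$. In both cases $\log\pp(B\in S)=o(v)$.

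Take $f=e$ and $\eps=a+\|b\|_\infty$ in (\ref{SHIFT}), and suppose that $\tilde B:=B+h\in S$. On $[0,t]$ the process $Z$ is driven by $\tilde B$ with a drift of at most $-a$. By looking back to the last zero of $Z$, we see that no loss occurs in $[j,j+1]$ if $\tilde B$ satisfies $E_j$. On an interval where $\tilde B$ oscillates by less than $d$, the process cannot rise from $0$ to $d$. So $L$ is constant between the first and the last visit to $d$ in that interval, and the loss there is at most $d$. Hence $U_t\le u_t$. Apply Lemmas \ref{CAP} and \ref{CM}, and let $\delta\downarrow0$.
\end{proof}

\begin{proposition}\label{UP1}
For $0\le s_1<s_2\le1$ and $0<\delta<\frac12$,
\[\lim_{t\to\infty}\frac1v\log\pp\big(U_t\le u_t,\ B_{ts_2}-B_{ts_1}>-(1-2\delta)(s_2-s_1)\,ta_t\big)=-\infty.\]
\end{proposition}
\begin{proof}
The only property of the loss that we use is the following. Whatever the state of the system, the loss during $[s,s+\tau]$ is at least
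\begin{equation}\label{BURST}
B_{s+\tau}-B_s-d-\|b\|_\infty\tau.
\end{equation}
We may therefore shift time and take $s_1=0$. Put $n:=\lfloor ts_2\rfloor$ and $\tau:=\tau^\star/a_t$, so that $\tau\to0$.

Let $W$ be Gaussian white noise on the set of intervals $(x,x')$, with control measure $c(x'-x)^{2H-4}\DD x\,\DD x'$. For a suitable $c$ we can represent $\FBM$ as $B_s=\int|[0,s]\cap(x,x')|\,\DD W$, $s\ge0$; see \cite{KT}. Separating the intervals of length at most $\frac12$ from the others gives
\[B_s=B^\circ_s+\int_0^sY_r\,\DD r,\]
with $B^\circ$ and $Y$ independent. The process $Y$ is stationary. Its covariance
\[\varrho(s)=c\int_{1/2}^\infty(l-|s|)^+\,l^{2H-4}\,\DD l\]
is nonincreasing in $|s|$ and is at most $C(1+|s|)^{2H-2}$. For large $t$ the variables $G_j:=B^\circ_{j+\tau}-B^\circ_j$, $0\le j<n$, are independent, with variance $\tau^{2H}-O(\tau^2)\sim\tau^{2H}$. Let $\bar Y_j:=\tau^{-1}\int_j^{j+\tau}Y_r\,\DD r$. For constants $M\ge1$ and $\eta>0$ we estimate three events.

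(a) \emph{$U_t\le u_t$, and $\bar Y_j>-(1-\delta)a_t$ for at least $\eta n$ indices.} For such an index, (\ref{BURST}) shows that $G_j>d+(1-\delta/2)\tau^\star$ forces a loss of at least $\delta\tau^\star/4$ in $[j,j+\tau]$. By (\ref{KAPPA}), this event has probability $p\ge e^{-(1-\delta')\ell_t}$ for some $\delta'>0$. Thus $pt\ge e^{\delta'\ell_t}\max\{u_t,t^{2-2H}\}$, and both $u_t$ and $v$ are $o(np)$. Condition on $Y$ and apply Chernoff's bound for the binomial distribution. It follows that (a) has probability at most $e^{-\eta np/8}$.

(b) $\sum_j\bar Y_j^2>M^2na_t^2$. The covariance matrix of $(\bar Y_j)$ has trace $O(n)$ and operator norm $O(n^{2H-1})$. By Gaussian concentration, (b) has probability at most $e^{-c'M^2v}$, with $c'>0$ independent of $M$.

(c) $|B_{ts_2}-\sum_j\bar Y_j|>\eta na_t$. At lag $i\ge1$, the covariance of the sequence $\int_j^{j+1}Y-\bar Y_j$ is at most $2(\varrho(i-1)-\varrho(i+1))$ in absolute value, and this is summable. Also $\Var B^\circ_s=O(s)$ for $s\ge1$. So $B_{ts_2}-\sum_j\bar Y_j$ has variance $O(t)$, and (c) has probability at most $e^{-c''ta_t^2}$. Note that $v=o(ta_t^2)$.

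If $U_t\le u_t$ and none of (a), (b), (c) occurs, then by the Cauchy-Schwarz inequality
\[B_{ts_2}\le\big(-(1-\delta)(1-\eta)+M\sqrt\eta+\eta\big)na_t.\]
Given $M$, this is below $-(1-2\delta)s_2ta_t$ for small $\eta$ and large $t$. Hence the upper limit in the statement is at most $-c'M^2$, and $M$ is arbitrary.
\end{proof}

The two propositions give the decay rate and the most likely path.

\begin{theorem}\label{T1}
Let $H>\frac12$ and $0\le u_t=o(t)$, and let the drift be any Lipschitz function. Then
\[
\log\pp(U_t\le u_t)\sim-\frac{t^{2-2H}}{2\lambda_H}\left(\frac1\kappa\log\frac{t}{\max\{u_t,t^{2-2H}\}}\right)^{1/H}.
\]
Conditionally on $U_t\le u_t$, both $-B_{ts}/(ta_t)$ and $L_{ts}/(ta_t)$ converge to $s$ in probability, uniformly in $s\in[0,1]$.
\end{theorem}
\begin{proof}
The process $f_t(s):=-B_{ts}/(ta_t)$ has the law of $v^{-1/2}B$. By Schilder's theorem it satisfies a large deviations principle in $C[0,1]$, with speed $v$ and good rate function $\frac12\|f\|^2$. Proposition \ref{UP1} allows us to add to the event $\{U_t\le u_t\}$ any finite number of the closed constraints $f_t(s_2)-f_t(s_1)\ge(1-2\delta)(s_2-s_1)$. As the rate function is good, we can pass to the intersection of all these constraints. For closed $A\subset C[0,1]$ this yields
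\[
\limsup_{t\to\infty}\frac1v\log\pp(U_t\le u_t,\ f_t\in A)\le-\inf\big\{\tfrac12\|f\|^2:f\in A,\ f-e\text{ nondecreasing}\big\}.
\]
Take $A=\{\|f-e\|_\infty\ge\eta\}$ with $\eta\ge0$. By Lemma \ref{CAP} the infimum is at least $1/(2\lambda_H)+\eta^2/2$. Together with Proposition \ref{LOW1}, this proves the asymptotics and the convergence of $f_t$. Finally, $L+B=O(t)$ uniformly on $[0,t]$ when $U_t\le u_t$.
\end{proof}

\section{Small-loss asymptotics for negatively correlated input}\label{S4}
We now turn to $H\le\frac12$, leaving aside the critical case. We use the small ball bound of \cite{MR}: there is a constant $C$ such that
\begin{equation}\label{BALL}
\pp\Big(\sup_{0\le s\le t}|B_s|\le r\Big)\ge\exp(-Ct\,r^{-1/H}),\qquad 0<r\le t^H.
\end{equation}
The exponential regime follows from a subadditivity argument.

\begin{proposition}\label{EXP}
Suppose that $H=\frac12$, or that $H<\frac12$ and either $\beta<0$ or $\alpha=\gamma=0$. Then $\theta:=\sup_{T>0}\{-T^{-1}\log\pp(U_T=0)\}$ lies in $(0,\infty)$, and $t^{-1}\log\pp(U_t\le u_t)\to-\theta$ whenever $0\le u_t=o(t)$.
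\end{proposition}
\begin{proof}
Let $U^{(j)}$ be the loss during $[jT,(j+1)T]$ of a system that is empty at time $jT$. By Lemma \ref{PATH}(i), $U_t\ge\sum_{j<\lfloor t/T\rfloor}U^{(j)}$, and $U^{(j)}$ is a nondecreasing function of the increments of $B$ in its interval. Gaussian variables with nonpositive correlations are negatively associated \cite{JP}. In particular, for nonnegative nonincreasing functions of disjoint groups of them, the mean of the product is at most the product of the means. Apply this to polygonal approximations of $B$ and pass to the limit. For $x>0$ we get
\[\pp(U_t\le u_t)\le e^{xu_t}\big(\ee e^{-xU_T}\big)^{\lfloor t/T\rfloor}.\]
Let $t\to\infty$, then $x\to\infty$, and optimize over $T$. This gives the upper bound $-\theta$. The lower bound holds by the definition of $\theta$.

Clearly $\theta>0$. For $H<\frac12$ choose $r\le d/2$ with $\beta+2\gamma r\le0$. Then Lemma \ref{PATH}(iii) with $h=K=0$ and (\ref{BALL}) show that $\theta<\infty$. For $H=\frac12$ use $h_s=(\beta+2\gamma r)s$ instead, at the cost of a further factor $e^{-O(t)}$.
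\end{proof}

For the rest of this section and in the next one, $H<\frac12$. Let $W$ now be white noise on the intervals $(x,x')$ with control measure $H(1-2H)(x'-x)^{2H-2}\DD x\,\DD x'$. A variance computation shows that
\begin{equation}\label{PULSE}
B_s=\int\big(\one_{(x,x')}(s)-\one_{(x,x')}(0)\big)\,\DD W
\end{equation}
is an $\FBM$; this is the micropulse representation of \cite{CM}. With $\phi$ extended by zero outside $[0,1]$, it gives
\begin{equation}\label{QF}
Q(\phi)=H(1-2H)\iint_{x<x'}\frac{(\phi(x)-\phi(x'))^2}{(x'-x)^{2-2H}}\,\DD x\,\DD x'\ \ge\ 2H\|\phi\|_2^2.
\end{equation}
So $\mathcal D$ is a space of $L^2$ functions. For $\mu\ge0$ and $x\ge0$ let
\[\Phi_\mu(x):=\inf_{g>0}\big(gx+\mu g^{-1/H}\big)=(1+H)(\mu/H)^{H/(1+H)}\,x^{1/(1+H)}.\]
The remaining decay rates are values of one variational problem. For $y\in\rr$ and $c,\mu\ge0$, put
\begin{equation}\label{VAR}
J(y,c,\mu):=\sup_{\phi\in\mathcal K}G(\phi),\qquad
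G(\phi):=\int_0^1\big(y\phi+\Phi_\mu(\phi)\big)\,\DD s-c\|\phi\|_\infty-\tfrac12Q(\phi),
\end{equation}
with the convention $0\cdot\infty=0$.

\begin{proposition}\label{DUAL}
{\rm(i)} The supremum $J$ is finite and is attained at a unique $\phi^\star$. There are nonnegative step functions $\phi_n\to\phi^\star$ in $\mathcal D$ with $G(\phi_n)\to J$.

{\rm(ii)} For each $\delta>0$ there are $f\in\mathbb H$, a continuous $g>0$ and a continuous probability density $k$ on $[0,1]$, such that $f(s)-\int_0^s(y+g-ck)$ is nondecreasing and
\[\tfrac12\|f\|^2+\mu\int_0^1g^{-1/H}\le J+\delta.\]
\end{proposition}
\begin{proof}
For $g$ and $k$ as in (ii), let
\[\mathcal L(\phi;g,k):=\int(y+g-ck)\phi+\mu\int g^{-1/H}-\tfrac12Q(\phi).\]
Truncating the pointwise minimizer $g$ and approximating it by continuous functions, we find $G(\phi)=\inf_{g,k}\mathcal L(\phi;g,k)$. The function $\mathcal L$ is convex in $(g,k)$ and concave in $\phi$. By (\ref{QF}), its superlevel sets in $\mathcal K$ are weakly compact. The lopsided minimax theorem \cite[Section 6.2]{AE} states that under these conditions the supremum in (\ref{VAR}) is attained, and that $J=\inf_{g,k}\sup_{\phi}\mathcal L$.

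Since $G+\frac12Q$ is concave, we have $G(\phi)\le J-\frac12Q(\phi-\phi^\star)$. So the maximizer is unique, and every maximizing sequence converges to it. Take nonnegative step functions converging to $\phi^\star$, and if $c>0$ truncate them at $\|\phi^\star\|_\infty$. Truncation preserves the convergence in $L^2$, and by (\ref{QF}) it does not increase $Q$. Hence the resulting sequence is maximizing. This proves (i).

For (ii), choose $g,k$ with $\sup_\phi\mathcal L\le J+\delta$, and let $\phi_0$ maximize $\mathcal L(\,\cdot\,;g,k)$ over the cone $\mathcal K$. Then $Q(\phi_0,\phi)\ge\int(y+g-ck)\phi$ for all $\phi\in\mathcal K$, with equality for $\phi=\phi_0$. Put $f:=f_{\phi_0}$. Indicators of intervals give the monotonicity, and the equality gives $\sup_\phi\mathcal L=\frac12\|f\|^2+\mu\int g^{-1/H}$.
\end{proof}

We write $f^\star:=f_{\phi^\star}$. The link between (\ref{VAR}) and the queue is the equation for the free buffer space $X:=d-Z\ge0$, namely
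\begin{equation}\label{FREE}
-\DD B_s=\DD X_s+(\beta+\gamma X_s)\,\DD s+\DD L_s-\DD U_s.
\end{equation}
We test it against step functions. For a scale $\eps>0$, define
\[\xi(\phi):=-\frac1{t\eps}\int_0^t\phi(s/t)\,\DD B_s,\qquad\text{so that}\quad\Var\xi(\phi)=\frac{Q(\phi)}{\eps^2t^{2-2H}}.\]

\begin{theorem}\label{T2}
Let $H<\frac12$, $\beta>0$, $u_t\ge0$ and $u_t/t\to c\in[0,\beta)$. Then
\[\lim_{t\to\infty}t^{2H-2}\log\pp(U_t\le u_t)=-J(\beta,c,0)<0.\]
Conditionally on $U_t\le u_t$, $-B_{ts}/t\to f^\star(s)$ in probability for each $s\in[0,1]$. For $c=0$ we have $J(\beta,0,0)=\beta^2/(2\lambda_H)$ and $f^\star(s)=\beta s$.
\end{theorem}
\begin{proof}
Let $\eps=1$ and $v=t^{2-2H}$. Take $f,g,k$ from Proposition \ref{DUAL}(ii) and $h$ from (\ref{SHIFT}), and put
\begin{equation}\label{BUDGET}
K_s:=u_t\int_0^{s/t}k(r)\,\DD r.
\end{equation}
Choose $r\le d/2$ with $2\gamma r<\min g$. For large $t$, the function $h_s+K_s-(\beta+2\gamma r)s$ is nondecreasing on $[0,t]$. By Lemma \ref{PATH}(iii), $|B+h|\le r$ on $[0,t]$ implies $U_t\le u_t$. Since $t=o(v)$, (\ref{BALL}) and Lemma \ref{CM} give the lower bound.

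Let $\phi\ge0$ and $\psi$ be step functions. As $X$ is bounded, $\int\phi(s/t)\,\DD X_s=O(1)$. So (\ref{FREE}) shows that $\xi(\phi)\ge\beta\int\phi-c\|\phi\|_\infty-o(1)$ on $\{U_t\le u_t\}$. Since $\ee e^{v\xi(\phi+\psi)}=e^{vQ(\phi+\psi)/2}$, it follows that
\begin{equation}\label{MGF}
\limsup_{t\to\infty}\frac1v\log\ee\big[e^{v\xi(\psi)};U_t\le u_t\big]\le-G(\phi)+Q(\phi,\psi)+\tfrac12Q(\psi).
\end{equation}
By Proposition \ref{DUAL}(i), this also holds for $\phi=\phi^\star$. The choice $\psi=0$ gives the upper bound. The choice $\psi=\pm\eta\one_{[0,s]}$ and Markov's inequality show that $|B_{ts}/(t\eps)+f^\star(s)|>\eta$ has conditional probability at most $e^{-(\eta^2/2-o(1))v}$.

Constant $\phi$ give $J\ge(\beta-c)^2/2>0$. For $c=0$ we have $G(\phi)=\beta Q(\phi_H,\phi)-\frac12Q(\phi)$, so that $\phi^\star=\beta\phi_H$ by Lemma \ref{CAP}.
\end{proof}

If $c=0$ and $\gamma>0$, then (\ref{FREE}) shows that, conditionally, $L_t/t\to0$ and $t^{-1}\int_0^tZ_s\,\DD s\to d$. So the system avoids loss while its buffer is almost full. In Theorem \ref{T1}, by contrast, the idleness grows faster than linearly.

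\section{Small-loss asymptotics at critical load}\label{S5}
In this section $H<\frac12$ and $\gamma>0$, and $\beta$ is zero or tends to zero. We first identify the cost of keeping $\FBM$ just below a barrier, and then combine it with the cost of a slope. For an interval $I$ and a continuous function $w$, let
\[F_I(w):=\int_I\Big(\max_Iw-w_s\Big)\DD s,\qquad F:=F_{[0,1]}.\]
This functional is subadditive in $w$, but it is not symmetric.

In the representation (\ref{PULSE}), define
\[N^I_s:=W\big(\{(x,x')\subset I:x<s<x'\}\big),\qquad N:=N^{[0,1]}.\]
The process $N^I$ is continuous and vanishes outside the interior of $I$. It is a copy of $N$, with time scaled by $|I|$ and space by $|I|^H$. If $I_0,\dots,I_{n-1}$ partition $[0,T]$, then
\begin{equation}\label{DEC}
B=R+\sum_jN^{I_j},\qquad\text{with $R,N^{I_0},\dots,N^{I_{n-1}}$ independent.}
\end{equation}
The remainder $R$ is no harder to confine than a Brownian motion.

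\begin{lemma}\label{REM}
For $a>0$, $\ \pp(\sup_{[0,T]}|R|\le a)\ge\exp\big(-\frac{\pi^2}{4a^2}\sum_j|I_j|^{2H}\big)$.
\end{lemma}
\begin{proof}
For a step function $\phi$ on $[0,T]$, the variance of $\int\phi\,\DD R$ is the double integral in (\ref{QF}), restricted to pairs that do not lie in the same $I_j$. It is therefore at most $2\int\phi^2\omega$, where
\[\omega(s):=H(1-2H)\int_{r\notin I_j}|r-s|^{2H-2}\,\DD r\quad\text{for }s\in I_j,\qquad\int_{I_j}\omega=|I_j|^{2H}.\]
So the covariance of $R$ is dominated by that of a Brownian motion run with the clock $2\int_0^s\omega$. A Brownian motion stays in $[-a,a]$ up to time $\tau$ with probability at least $e^{-\pi^2\tau/(8a^2)}$. Apply Anderson's inequality.
\end{proof}

Define the constant
\begin{equation}\label{CHI}
\chi:=\liminf_{\rho\downarrow0}\Big\{-\rho^{1/H}\log\sup_{p\in C[0,1]}\pp\big(F(N-p)\le\rho\big)\Big\}.
\end{equation}
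Conditioning on $R$ in (\ref{DEC}), with a single interval, shows that the supremum is at least $\pp(F(B)\le\rho)$. Hence $\chi<\infty$ by (\ref{BALL}). The definition allows a barrier $p$ of any shape. The next proposition is the key step: it shows that the same cost is achieved by a flat barrier. We write $\bar B_r:=\eps^{-1}\int_r^{r+\eps}B_s\,\DD s$.

\begin{proposition}\label{WALL}
Let $g>0$ be continuous on $[0,1]$ and let $\delta>0$. There are $M,\eta>0$ such that the following holds for all small $\eps$, uniformly in $t\ge1$. With probability at least $\exp(-(\chi\int_0^1g^{-1/H}+\delta)\,t\eps^{-1/H})$, the oscillation of $B$ on $[0,t+\eps]$ is at most $M\eps$, and
\[B_s-\bar B_r\le\eps g(s/t)\qquad\text{for all $s,r\in[0,t]$ with }|s-r|\le\eta t.\]
If $g$ is constant, we can take $\eta=1$.
\end{proposition}
\begin{proof}
Fix a small $\delta_1>0$. Put $g_1:=g-4\delta_1>0$, extended as a constant to the right of $1$.

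\emph{Step 1: one block.} We claim that there are arbitrarily small $\rho$, each with a continuous $p$ and a constant $M_0\ge\|p\|_\infty$, such that
\begin{equation}\label{BLOCK}
\pp\Big(-M_0\le N\le p,\ \int_0^1(p-N)\le\rho\Big)\ge\exp\big(-(\chi+\delta_1)\rho^{-1/H}\big).
\end{equation}
Let $\delta_2>0$. By (\ref{CHI}) there are arbitrarily small $\rho'$, each with a function $p'$, for which $\{F(N-p')\le\rho'\}$ has probability at least $\exp(-(\chi+\delta_2)\rho'^{-1/H})$. On this event, $\max(N-p')+\int p'$ lies within $\rho'$ of the Gaussian variable $\int N$. The event $|\int N|>\rho'^{-1/H}$ has a much smaller probability, so we discard it. The remaining range of $\max(N-p')$ is covered by intervals of length $\delta_2\rho'$, whose number is polynomial in $1/\rho'$. Choose the most likely one, and add its right endpoint to $p'$ to obtain $p$. For small $\delta_2$ and large $M_0$, this gives (\ref{BLOCK}) with $\rho=(1+\delta_2)\rho'$.

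\emph{Step 2: many blocks.} Define $s_0=0$ and $I_j=[s_j,s_{j+1})$ by $\rho|I_j|^H=\eps g_1(s_j/t)$, and stop at the first $n$ with $s_n>t+2\eps$. As $\eps\downarrow0$, we have $|I_j|=o(\eps)$ and
\[n\sim\rho^{1/H}\,t\eps^{-1/H}\int_0^1g_1^{-1/H}.\]
Let $E$ be the event that each $N^{I_j}$, after rescaling, satisfies the conditions in (\ref{BLOCK}), and that $|R|\le\delta_1\eps$ on $[0,s_n]$. By (\ref{DEC}) and Lemma \ref{REM},
\[-\log\pp(E)\le n\Big((\chi+\delta_1)\rho^{-1/H}+\frac{\pi^2\|g\|_\infty^2}{4\delta_1^2}\,\rho^{-2}\Big).\]
Now $1/H>2$. So if we take first $\delta_1$ and then $\rho$ small enough, $\pp(E)$ satisfies the required lower bound.

Let $\Pi(s):=|I_j|^Hp((s-s_j)/|I_j|)$ for $s\in I_j$, and let $m:=\rho^{-1}\int p$. The mean of $\Pi$ over $I_j$ is $m\eps g_1(s_j/t)$. On $E$, the mean of $N^{I_j}$ over $I_j$ is at least $(m-1)\eps g_1(s_j/t)$. Therefore, on $E$ and for small $\eps$, the oscillation of $B$ on $[0,t+2\eps]$ is at most $M\eps$ for a constant $M$, and
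\[B_s-\bar B_r\le q(s,r):=\Pi(s)-(m-1)\eps g_1(r/t)+3\delta_1\eps,\qquad s,r\in[0,t+\eps].\]

\emph{Step 3: averaging the barrier.} For a function $q'$ on $[0,t]^2$, let $\Psi(q')$ be the probability that $B$ oscillates by at most $M\eps$ on $[0,t+\eps]$, and that $B_s-\bar B_r\le q'(s,r)$ on $[0,t]^2$. These constraints are jointly convex in $(B,q')$. Since Gaussian measures are log-concave, $\Psi$ is log-concave. The constraints involve only increments of $B$, and these are stationary. So Step 2 gives
\[\Psi\big(q(x+\cdot\,,x+\cdot)\big)\ge\pp(E),\qquad0\le x\le\eps.\]
By log-concavity, $\Psi(\bar q)\ge\pp(E)$ for every finite average $\bar q$ of these translates. Average over a sufficiently fine uniform grid in $[0,\eps]$. Then, uniformly in $s$ and $r$,
\[\bar q(s,r)/\eps=g_1(s/t)+(m-1)\big(g_1(s/t)-g_1(r/t)\big)+3\delta_1+o(1).\]
Choose $\eta$ such that the second term is at most $\delta_1/2$ for $|s-r|\le\eta t$. For such $s,r$ we get $\bar q(s,r)\le\eps g(s/t)$, as required.
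\end{proof}

\begin{proposition}\label{SMALL}
We have $0<\chi<\infty$ and
\[\chi=-\lim_{\eps\downarrow0}\eps^{1/H}\log\pp\Big(\max_{[0,1]}B-\int_0^1B_s\,\DD s\le\eps\Big).\]
Moreover, for $0<\delta<1$ there is a constant $C_\delta$ with the following property. For every partition $I_0,\dots,I_{n-1}$ of an interval $[0,T]$, all $x_j\ge0$ and every continuous $h$,
\begin{equation}\label{LAP}
\ee\exp\Big(-\sum_jx_jF_{I_j}(B+h)\Big)\le C_\delta^{\,n}\exp\Big(-(1-\delta)\sum_j|I_j|\,\Phi_\chi(x_j)\Big).
\end{equation}
\end{proposition}
\begin{proof}
The upper bound on $\pp(F(B)\le\eps)$ was noted after (\ref{CHI}). For the lower bound, take $t=1$ and $g=1$ in Proposition \ref{WALL}, and integrate over $r$. On the event in that proposition, this gives $F(B)\le\eps+O(\eps^2)$.

To see that $\chi>0$, note that $F(w)\ge|\int_0^{1/2}w-\int_{1/2}^1w|$. For $w=N-p$, the variable inside the absolute value is Gaussian, with a positive variance that does not depend on $p$. So $a:=-\log\sup_p\ee e^{-F(N-p)}>0$. Split $[0,1]$ into $n$ equal intervals, use $F\ge\sum_jF_{I_j}$, and condition on $R$. This gives $\pp(F(B)\le\eps)\le\exp(n^{1+H}\eps-an)$. Now take $n^H\sim a/(2\eps)$.

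By (\ref{CHI}), $\pp(F(N-p)\le\rho)\le C\exp(-(1-\delta)\chi\rho^{-1/H})$ for all $\rho>0$ and all $p$. Hence, for $x>0$,
\[\ee e^{-xF(N-p)}=\int_0^\infty xe^{-x\rho}\,\pp(F(N-p)\le\rho)\,\DD\rho\le\frac C\delta\,e^{-(1-\delta)\Phi_\chi(x)}.\]
To obtain (\ref{LAP}), condition on $R$, rescale each block, and use $\Phi_\chi(|I|^{1+H}x)=|I|\,\Phi_\chi(x)$.
\end{proof}

We return to the queue. From now on $\mu:=\chi\gamma^{1/H}$, so that $\Phi_\chi(\gamma x)=\Phi_\mu(x)$. The parameters $\gamma$ and $d$ are fixed, but $\alpha$, and hence $\beta$, may depend on $t$. In the next two propositions $\eps$ depends on $t$ as well, $v:=t\eps^{-1/H}$, and, with $\eps_t$ as in (\ref{EPS}),
\begin{equation}\label{REG}
\eps\to0,\qquad\frac\beta\eps\to y\in\rr,\qquad\frac{u_t}{t\eps}\to c\in[0,\infty),\qquad\Big(\frac{\eps_t}{\eps}\Big)^{2+1/H}\to\zeta\in\{0,1\}.
\end{equation}
Then $t\eps\to\infty$ and $v\Var\xi(\phi)\to\zeta Q(\phi)$.

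\begin{proposition}\label{UP3}
Assume {\rm(\ref{REG})}. For step functions $\phi\ge0$ and $\psi$,
\[\limsup_{t\to\infty}\frac1v\log\ee\big[e^{v\xi(\psi)};U_t\le u_t\big]\le-\int_0^1\big(y\phi+\Phi_\mu(\phi)\big)+c\|\phi\|_\infty+\frac\zeta2Q(\phi+\psi).\]
\end{proposition}
\begin{proof}
Partition $[0,t]$ into intervals $I_j$ with lengths in $[\eps,2\eps]$, such that $\phi(\cdot/t)$ takes a constant value $\phi_j$ on $I_j$. Their number is at most $t/\eps=o(v)$. Let $I$ be one of them, and write $L(I)$ and $U(I)$ for the increments over $I$. Since $X\ge0$, we have $F_I(-X)\le\int_IX$. Also, $F_I(w)$ is at most $|I|$ times the total variation of $w$ on $I$. So (\ref{FREE}) and the subadditivity of $F_I$ give
\[F_I(B)\le\int_IX+2\eps\Big(|\beta||I|+\gamma\int_IX+L(I)+U(I)\Big),\]
and therefore
\[\gamma\int_IX+L(I)\ge\frac{\gamma F_I(B)}{1+2\gamma\eps}-2\gamma\eps\big(|\beta||I|+U(I)\big).\]
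Integrate $\phi(\cdot/t)$ against (\ref{FREE}), insert this bound, and use $\int\phi(s/t)\,\DD X_s=o(t\eps)$. On $\{U_t\le u_t\}$ we obtain
\[v\,\xi(\phi)\ge v\Big(y\int\phi-c\|\phi\|_\infty-o(1)\Big)+\sum_jx_jF_{I_j}(B),\qquad x_j:=\frac{\gamma\phi_j\,\eps^{-1-1/H}}{1+2\gamma\eps}.\]
The expectation in the statement is thus at most
\[e^{-v(y\int\phi-c\|\phi\|_\infty-o(1))}\ \ee\exp\Big(v\,\xi(\phi+\psi)-\sum_jx_jF_{I_j}(B)\Big).\]
By the Cameron-Martin formula, the last expectation equals $\exp(\frac12v^2\Var\xi(\phi+\psi))$ times the left side of (\ref{LAP}), for a certain deterministic $h$. Finally, $v^{-1}\sum_j|I_j|\Phi_\chi(x_j)\to\int\Phi_\mu(\phi)$. Let $\delta\downarrow0$ in (\ref{LAP}).
\end{proof}

\begin{proposition}\label{LOW3}
Assume {\rm(\ref{REG})}. Let $f\in\mathbb H$, let $g>0$ be continuous, and let $k$ be a continuous probability density, such that $f(s)-\int_0^s(y+g-ck)$ is nondecreasing. If $\eps=\eps_t$ or $f=0$, then
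\[\liminf_{t\to\infty}\frac1v\log\pp(U_t\le u_t)\ge-\tfrac12\|f\|^2-\mu\int_0^1g^{-1/H}.\]
\end{proposition}
\begin{proof}
Fix $0<\delta<1$ and a smooth $\tilde g$ with $(1-\delta)g<\tilde g<g$. Let $S$ be the set of paths described in Proposition \ref{WALL} for the function $(1-\delta)g/\gamma$. Take $h$ from (\ref{SHIFT}) and $K$ from (\ref{BUDGET}). If $\eps=\eps_t$, then $v=\eps^2t^{2-2H}$ and Lemma \ref{CM} applies; if $f=0$, then $h=0$. In either case,
\[\liminf_{t\to\infty}\frac1v\log\pp(B+h\in S)\ge-\tfrac12\|f\|^2-(1-\delta)^{-1/H}\mu\int g^{-1/H}-\delta.\]
It remains to show that, for large $t$, $w:=B+h\in S$ implies $U_t\le u_t$. Put
\[V_s:=w_s-e^{-\gamma s}\bar w_0-\gamma\int_0^se^{-\gamma(s-r)}w_r\,\DD r,\qquad\text{so that}\quad\DD V_s=-\gamma V_s\,\DD s+\DD w_s.\]
Here $V_s$ is $w_s$ minus a weighted mean of $w$, so $|V_s|\le M\eps$. Replacing $w_r$ by $\bar w_r$ in the integral changes $V_s$ by $O(\eps^2)$. The times $r<s-\eta t$ have total weight at most $e^{-\gamma\eta t}$. By the definition of $S$, it follows that
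\[\gamma V_s\le(1-\delta)\,\eps g(s/t)+o(\eps),\qquad\text{uniformly on }[0,t].\]
Hence $z_s:=d+V_s-\eps\tilde g(s/t)/\gamma$ takes values in $[0,d]$ for large $t$. Moreover,
\begin{align*}
\DD z_s-(\alpha-\gamma z_s)\DD s-\DD B_s+\DD K_s
&=\DD h_s+\DD K_s-\Big(\beta+\eps\tilde g(s/t)+\frac{\eps\tilde g'(s/t)}{\gamma t}\Big)\DD s\\
&\ge\eps\big(g(s/t)-\tilde g(s/t)-o(1)\big)\DD s\ \ge\ 0.
\end{align*}
Lemma \ref{PATH}(ii) gives $U_t\le K_t=u_t$.
\end{proof}

We can now state the main result of this section. Let
\[
\Sigma_H:=\sup_{\phi\in\mathcal K,\ Q(\phi)=1}\int_0^1\phi^{1/(1+H)},\qquad
C_H:=\big(H+\tfrac12\big)\Big(\frac\chi H\Big)^{\frac{2H}{1+2H}}\,\Sigma_H^{\frac{2+2H}{1+2H}}.
\]

\begin{theorem}\label{T3}
Let $H<\frac12$, $\gamma>0$ and $u_t\ge0$, and let $\alpha$ be allowed to depend on $t$.
\begin{itemize}
\item[(i)] If $\beta/\eps_t\to y\in\rr$ and $u_t/(t\eps_t)\to c\in[0,\infty)$, then
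\[\lim_{t\to\infty}t^{-2/(1+2H)}\log\pp(U_t\le u_t)=-J(y,c,\chi\gamma^{1/H})\in(-\infty,0).\]
For $y=c=0$ the limit is $-C_H\gamma^{2/(1+2H)}$. Conditionally on $U_t\le u_t$, we have $-B_{ts}/(t\eps_t)\to f^\star(s)$ in probability for each $s\in[0,1]$.
\item[(ii)] If $\beta\le0$, and $\eps:=|\beta|+u_t/t$ satisfies $\eps\to0$ and $\eps/\eps_t\to\infty$, then
\[\log\pp(U_t\le u_t)\sim-\chi\,t\,(\gamma/\eps)^{1/H}.\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $\eps=\eps_t$, so that $\zeta=1$ and $v=t^{2/(1+2H)}$. The lower bound follows from Propositions \ref{DUAL}(ii) and \ref{LOW3}. Proposition \ref{UP3} is the inequality (\ref{MGF}), so the upper bound and the conditional limit follow as in the proof of Theorem \ref{T2}. Small constant $\phi$ show that $J>0$. For $y=c=0$, homogeneity gives
\[J=\max_{x>0}\big(\Sigma_H\Phi_\mu(x)-\tfrac12x^2\big)=C_H\gamma^{2/(1+2H)}.\]

(ii) By passing to subsequences, we may assume that (\ref{REG}) holds with $\zeta=0$ and $c-y=1$. Proposition \ref{UP3} with $\psi=0$ and the constant function $\phi=\mu/H$ gives the upper bound $\mu/H-\Phi_\mu(\mu/H)=-\mu$. Proposition \ref{LOW3} with $f=0$ and $g=k=1$ gives the matching lower bound.
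\end{proof}

For $\beta=0$, the two parts together cover every $u_t=o(t)$, after passing to subsequences. Part (ii) also describes how the exponential regime breaks down. Take $u_t=0$, and let $t$ grow sufficiently fast as $\beta\uparrow0$. We then find that the exponent in Proposition \ref{EXP} satisfies
\[\theta\sim\chi\,(d-\alpha/\gamma)^{-1/H}\qquad\text{as }\alpha/\gamma\uparrow d.\]

\section{Discussion on processes without reflection}\label{S6}
We close with two consequences that do not refer to a queue. The first concerns the maximal drawup of $\FBM$, which has the same law as its maximal drawdown.

\begin{corollary}
For $H>\frac12$, as $r\downarrow0$,
\[-\log\pp\Big(\sup_{0\le s\le s'\le1}(B_{s'}-B_s)\le r\Big)\sim\frac{H^2(1-H)^{2/H-2}}{2\lambda_H}\;r^{2-2/H}\Big(\frac{4H-2}{H}\log\frac1r\Big)^{1/H}.\]
\end{corollary}
\begin{proof}
By self-similarity, the probability equals $\pp(U_t=0)$ for $\alpha=\gamma=0$, $d=1$ and $t=r^{-1/H}$. Apply Theorem \ref{T1}.
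\end{proof}

This is of smaller order than the two-sided small ball rate $r^{-1/H}$. For $H\le\frac12$, Proposition \ref{EXP} shows that the two rates are of the same order.

\vb

The second consequence concerns the stationary fractional $\OU$ process $V_s:=\int_{-\infty}^se^{-\gamma(s-r)}\,\DD B_r$. For $H<\frac12$, its spectral density vanishes at the origin. Feldheim, Feldheim and Nitzan \cite{FFN} showed that such a zero leads to superexponential decay of persistence probabilities, and that the tail of the spectral measure then matters too. For this process we can give the exact speed, and the constant in front of it.

\begin{corollary}
For $H<\frac12$ and $\gamma>0$, as $t\to\infty$,
\[-\log\pp(V_s\le0\text{ for all }s\in[0,t])\sim C_H(\gamma t)^{2/(1+2H)}.\]
\end{corollary}
\begin{proof}
Let $\eps=\eps_t$ and $v=t^{2/(1+2H)}$. The process $X:=-V$ satisfies (\ref{FREE}) with $\beta=0$ and $L=U=0$, and $X\ge0$ on the event in question. In the proof of Proposition \ref{UP3}, the bound $X\le d$ served only to give $\int\phi(s/t)\,\DD X_s=o(t\eps)$. This integral is now Gaussian with bounded variance. So its absolute value exceeds $t^{1-H/2}\eps$ with probability at most $2e^{-c't^Hv}$, which is negligible. The upper bound on the probability follows.

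For the lower bound, consider (\ref{SDE}) with $\beta=1/t$. If $U_t=0$, then the solution without reflection stays below $Z$, and hence below $d$. This means that
\[V_s\le-\frac1{\gamma t}+\Big(\frac\alpha\gamma+V_0\Big)e^{-\gamma s},\qquad0\le s\le t.\]
For large $t$ we conclude that $V\le0$ on $[\sqrt t,t]$, unless $V_0>t$. The latter event has probability at most $e^{-c't^2}$. Now use stationarity and Theorem \ref{T3}(i) with $y=c=0$.
\end{proof}

The constants in Theorem \ref{T1}, and in Theorem \ref{T2} with $c=0$, are explicit. We have no closed form for $\chi$, $\Sigma_H$ or $\theta$. For $\chi$ the difficulty appears to be the same as for the classical small ball constant of $\FBM$. We have also not determined how the regimes merge when $H\to\frac12$ together with $t\to\infty$.

\end{document}
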